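# A POLYNOMIAL LOWER BOUND FOR PRIMAL-DUAL INTERIOR-POINT ALGORITHMS ON NEARLY SQUARE CAUCHY LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Todd's random linear program with $m$ equations, $n$ variables and independent Cauchy entries, or more generally symmetric $\alpha$-stable entries with $0<\alpha\le2$. Huang bounded the expected number of interior-point iterations in the Cauchy case by $O(n^{1.5})$. We show that this can be lowered to $O(\sqrt n\ln n)$, but not to $n^{o(1)}$ uniformly in $m$. The lower bound covers all algorithms that start at the model's central point, stay in a fixed wide neighborhood, and take feasible primal-dual Newton steps with centering parameter and common step length in $[0,1]$. There is a small constant $\kappa>0$ such that, if $\ln^2n\le n-m\le n^\kappa$, then with high probability all of them need $\Omega((n-m)/\ln n)$ iterations, however the parameters are chosen.

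*Mathematics subject classification:* 90C05, 90C51, 68Q25, 60B20.

*Key words:* Linear programming, Interior point algorithms, Probabilistic LP models, Stable distributions, Lower bounds.

## 1. Introduction

The standard interior-point algorithms solve a linear program (LP) with $n$ variables and input length $L$ in $O(\sqrt nL)$ iterations. Observed counts are far smaller, and the regressions cited in [9] suggest growth like $\ln n$. Mizuno, Todd and Ye [13] argued heuristically that a wide-neighborhood algorithm should halve the duality gap in $O(\ln n)$ iterations. Rigorous results for the random models of Todd [17] are weaker. Ye [19] gave a high-probability bound $O(\sqrt n\ln n)$ for Gaussian data, and Anstreicher et al. [2] gave an expected bound $O(n\ln n)$ for a degenerate model. Huang obtained the expected bound $O(n^{1.5})$ for Gaussian entries [8] and for Cauchy entries [9]. The paper [9] closes by asking whether its bound holds for all stable laws, and whether averaging can improve the factor $\sqrt n$.

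The lower bounds we know of concern specially constructed instances. Examples are the $\Omega(n^{1/3})$ bound of Todd and Ye [18] for long-step primal-dual algorithms and the exponential bound of Allamigeon et al. [1]. Dunagan, Spielman and Teng [6] noted that the instances of [18] are ill-conditioned, and asked for a polynomial lower bound on well-conditioned ones.

We prove a polynomial lower bound in the random model of [9] itself, and in all its symmetric stable versions. Let $d=n-m$ satisfy $\ln^2n\le d\le n^\kappa$, where $\kappa>0$ is a small constant. Start at the model's central point, and allow any feasible primal-dual Newton steps in a fixed wide neighborhood, with centering parameter and common step length in $[0,1]$. With high probability, $\Omega(d/\ln n)$ steps are needed to reduce the gap from $n$ to $\sqrt{nd}$. This holds even if the parameters are optimized with full knowledge of the instance. Thus no polylogarithmic bound holds for these algorithms uniformly in $m$. We also prove the upper bound $O(\sqrt n\ln n)$ for all $m$ and all symmetric stable laws, which answers the first question of [9].

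The idea of the lower bound is as follows. Before the gap becomes small, about $d/\ln n$ primal variables must be brought very close to zero. Until a variable is that close, its constraint has almost no influence on the iterates, and the position of the constraint is random. The $2K$ parameters of $K$ steps can therefore be tuned to meet only $O(K)$ constraints.

Section 2 studies the kernel of a stable matrix. Section 3 contains deterministic estimates for the iterates. Section 4 proves the lower bound with high probability, and Section 5 gives both bounds in expectation. Section 6 discusses the scope of the results.

## 2. The Probabilistic Model

Let $e$ be the vector of ones. Let $A=(a_1,\dots,a_n)\in R^{m\times n}$, $m<n$, have independent entries with characteristic function $\exp(-|t|^\alpha)$, where $0<\alpha\le2$. The Cauchy case is $\alpha=1$, and the scale of the entries is immaterial. The problems are

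(LP) minimize $e^Tx$ subject to $Ax=Ae,\ x\ge0$,

(LD) minimize $e^Ts$ subject to $s=e-A^Ty,\ s\ge0$.

Put $V=\ker A$. It has dimension $d=n-m$ almost surely, and its law is invariant under permutations and sign changes of the coordinates. The feasible pairs are the nonnegative $x\in e+V$ and $s\in e+V^\perp$.

We use normalized norms:
$$\|v\|_p=\Big(\frac1n\sum_j|v_j|^p\Big)^{1/p},\qquad\|v\|=\|v\|_2,\qquad\langle u,v\rangle=\frac1nu^Tv.$$
The maximum norm is $\|v\|_\infty$ and the Euclidean length is $|v|$. Products and quotients of vectors are taken componentwise, and $1_G$ is the indicator vector of $G$.

Positive constants $c,C$ may change from line to line. They depend only on $\alpha$ and on the neighborhood parameter $\gamma$ of Section 3. We assume that $n$ is large.

The first lemma says that all vectors of $V$ are spread out. Delocalization for heavy-tailed matrices has been studied by resolvent methods, for example in [4]. Here we split columns instead.

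**Lemma 2.1.** *Let $q$ be an integer with $\max\{d,\ln^2n\}\le q\le n^{\alpha/20}$. With probability at least $1-\exp(-q)$, all $v\in V$ and $t>0$ satisfy*
$$\|v\|_\infty\le Cq^{1/\alpha}\|v\|,\qquad\#\{j:|v_j|>t\|v\|\}\le Cn\exp(-ct^\alpha)+2q,\qquad\|v\|_4\le C\|v\|_{\min(1,\alpha)}.\tag{1}$$

*Proof.* Let $k,t$ be positive integers with $d\le N:=kt\le\sqrt n$. We first show that
$$\mathbb P\big(\exists v\in V:\ \|v\|=1,\ |v_i|\ge3t^{1/\alpha}\text{ for all }i\le k\big)\le2^{k+1}\exp(-N/8).\tag{2}$$

Represent each of the first $k$ columns as $t^{-1/\alpha}$ times a sum of $t$ independent stable columns. Replacing the $k$ columns by these $N$ columns gives a stable matrix whose kernel $\tilde V$ has dimension at most $2N$. Given $v$ as in (2), replace each $v_i$, $i\le k$, by $t$ copies of $t^{-1/\alpha}v_i$. The result $u$ lies in $\tilde V$, and $\|u\|\le1$ because $\alpha\le2$. Its $N$ new coordinates have modulus at least 3 and follow one of $2^k$ sign patterns.

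By symmetry, the probability for a given pattern is unchanged if the positions and signs are replaced by independent uniform indices $j_l$ and signs $\varepsilon_l$, conditioned on the indices being distinct. Distinctness has probability at least $1/2$. Fix $\tilde V$, let $\phi$ be truncation to $[-3,3]$, and put
$$\Phi=\sup_{u\in\tilde V,\ \|u\|\le1}\ \sum_{l\le N}\varepsilon_l\phi(u_{j_l}).$$
The contraction principle [5] says that removing the 1-Lipschitz function $\phi$ does not decrease the expectation. Hence $\mathbb E\Phi\le(N\dim\tilde V)^{1/2}\le3N/2$. Changing one pair $(j_l,\varepsilon_l)$ changes $\Phi$ by at most 6, so the bounded differences inequality [5] gives $\mathbb P(\Phi\ge3N)\le\exp(-N/8)$. This proves (2).

Taking $k=1$ and $t=24q$ gives the first inequality of (1), with failure probability at most $4n\exp(-3q)$.

Next take $k=q$, $t\le24q$ and $f=100\exp(-t/8)+2q/n$. If a unit vector of $V$ has at least $fn$ coordinates of modulus at least $3t^{1/\alpha}$, then a random $q$-set lies among them with probability at least $(f/2)^q$. By (2), such a vector exists with probability at most $2\cdot25^{-q}$. Summing over $t$ gives the second inequality.

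Integrating these two bounds yields $\|v\|_4\le C\|v\|$. Hölder's inequality then gives the third. ∎

By Girko's lemma ([7]; see also [9, Lemma 2.1]), if $B$ is a square stable matrix and $a$ is an independent stable column, then each coordinate of $B^{-1}a$ is distributed as a ratio of two independent stable variables. We need information about the joint law.

**Lemma 2.2.** *Let $z$ span the kernel of an $m\times(m+1)$ stable matrix. Let $\Gamma$ be an independent Gamma variable with shape $m+1$ and scale 1, and put $y_j=\Gamma|z_j|^\alpha/\sum_l|z_l|^\alpha$. Then $y$ has a density $H(y)\prod_jy_j^{-1}\exp(-y_j)$, where $H$ is nondecreasing in each variable.*

*Proof.* Let $p_t$ be the density of $t^{1/\alpha}a_1$, so that $p_s*p_t=p_{s+t}$. Define
$$F(y)=\int|\det(b_1,\dots,b_m)|\ p_{y_{m+1}}(b_1+\dots+b_m)\prod_{j\le m}p_{y_j}(b_j)\,db_j.$$
This function is homogeneous of degree zero. It is also symmetric, since with $b_{m+1}=-\sum_{j\le m}b_j$ all maximal minors of $(b_1,\dots,b_{m+1})$ have the same modulus.

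Write the matrix as $(B,a)$. The vector $\zeta=(z_j/z_{m+1})_{j\le m}=-B^{-1}a$ has density
$$\mathbb E\big[|\det B|\,p_1(B\zeta)\big]=F(|\zeta_1|^\alpha,\dots,|\zeta_m|^\alpha,1)\Big/\prod_j|\zeta_j|.$$
So $(\ln(y_j/y_{m+1}))_{j\le m}$ has density proportional to $F(y)$, and it is independent of $\ln\sum y_j=\ln\Gamma$. The map from $\ln y$ to these variables has Jacobian of modulus one. This gives the stated form, with $H(y)$ proportional to $F(y)(\sum y_j)^{m+1}$.

We use the linear regression property of Lévy bridges (see [11]):
$$\int b'\,p_s(b')p_h(b-b')\,db'=\frac{s}{s+h}\,b\,p_{s+h}(b).$$
It follows in each coordinate by differentiating the characteristic function.

Suppose that $y'$ arises from $y$ by moving an amount $h$ from coordinate $j\le m$ to coordinate $m+1$. In $F(y')$, call the $j$th variable $b'$ and write
$$p_{y_{m+1}+h}(\cdot)=\int p_h(b'')\,p_{y_{m+1}}(\cdot+b'')\,db''.$$
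Integrate first over $b'$ with $b'+b''$ fixed. The determinant is linear in $b'$, so the triangle inequality and the regression property give $F(y')\ge(1-h/y_j)F(y)$.

Now increase $y_{m+1}$ so that $\sum y_j$ is multiplied by $\lambda>1$. After rescaling, this amounts to moving the fraction $1-1/\lambda$ of every other coordinate to the last one. So $F$ is multiplied by at least $\lambda^{-m}$, and $H$ does not decrease. Symmetry finishes the proof. ∎

From here to the end of Section 4 we assume
$$\ln^2n\le d\le n^\kappa.\tag{3}$$
The constant $\kappa>0$ is chosen last, and no other constant depends on it. We write $a\lesssim b$ for $a\le d^Cb$. Put
$$\delta=\sqrt{d/n},\qquad\beta=(\ln n)^{-1/\alpha},\qquad r=\lfloor c_1d/\ln n\rfloor,$$
with $c_1\le1/4$ fixed below. A $d$-dimensional subspace $V$, with orthogonal projection $P$, is *regular* if it has the following properties.

- **(R1)** The bounds (1) hold with $q=d$.
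- **(R2)** Every feasible $x$ satisfies $\|x-e\|\le C\beta$ and has at most $d^4$ coordinates with $x_j\le d^{-2}$.
- **(R3)** We have $\|Pe\|\le2\delta$. For every index set $I$ with $|I|\le r$ there is $h\in V$ with $h_I=0$, $\|h\|=1$ and $\langle h,e\rangle\ge\delta/2$.

**Lemma 2.3.** *The kernel of $A$ is regular with probability at least $1-\exp(-cd)$.*

*Proof.* Lemma 2.1 gives (R1).

For (R3), let $\Pi$ project onto $\{h\in V:h_I=0\}$. Its rank lies between $d-r$ and $d$. By sign invariance we may replace $e$ by an independent random sign vector. The Hanson–Wright inequality [15] shows that $|\Pi e|^2$ is within $d/4$ of the rank, except with probability $2\exp(-c_0d)$. Take $c_1=\min\{1/4,c_0/2\}$ and sum over the at most $2\exp(c_1d)$ sets $I$. This gives (R3), with $h=\Pi e/\|\Pi e\|$.

For (R2), write $M(v)=\max_j\max\{-v_j,0\}^\alpha$. We claim that with probability at least $1-\exp(-cd)$, all $v\in V$ with $\|v\|_\alpha=1$ satisfy
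$$\#\big\{j:|v_j|^\alpha\ge\max\{1/2,\,M(v)-h\}\big\}\le d^3\exp(3h)\qquad\text{for }h=1\text{ and }h=\tfrac1{10}\ln n.\tag{4}$$

Write $A=(B,A_N)$ with $B$ square. The vectors of $V$ are $v(u)=(-B^{-1}A_Nu,u)$. By Girko's lemma, all rows of $B^{-1}A_N$ have length at most $\exp(d)$, except with probability $\exp(-cd)$. Take an $\exp(-2d)$-net of the sphere $|u|=1$, of size at most $\exp(3d^2)$. On this sphere $\|v(u)\|_\alpha\ge n^{-1/\alpha}$. Passing to the nearest net point therefore changes the normalized values $|v_j|^\alpha$ and $M(v)$ by $o(1)$. So if (4) fails, the normalized vector $v$ of some net point has at least $k=\frac12d^3\exp(3h)$ indices $j\le m$ with
$$|v_j|^\alpha\ge\max\{1/4,\,M(v)-h-1\}.\tag{5}$$

Fix a net point $u$. The vector $A_Nu/(\sum|u_l|^\alpha)^{1/\alpha}$ is a stable column. Hence Lemma 2.2 applies, with $y_j=(\Gamma/n)|v_j|^\alpha$ for $j\le m$. The signs of these $v_j$ are independent and uniform, and independent of $y$.

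Independently of $A$, we have $\Gamma/n\in[1/2,2]$ with probability at least $1/2$. In that case (5) gives a multiple $l\in[1/8,2n]$ of $1/8$ with two properties:

- at least $k$ indices $j\le m$ have $y_j\ge l$;
- none of them has both $v_j<0$ and $y_j\ge l+2h+3$.

Condition on $y_j\ge l$ and on all the other coordinates and signs. By the monotonicity of $H$, the probability that $v_j<0$ and $y_j\ge l+2h+3$ is at least
$$\tfrac12\exp(-2h-3)\,\frac{l}{l+2h+3}\ge c\exp(-3h).$$
So (5) holds for $k$ indices with probability at most $32n\exp(-cd^3)$. Summing over the net proves (4).

By (R1) and the Paley–Zygmund inequality, at least $cn$ coordinates have $|v_j|^\alpha\ge1/2$. Thus (4) with $h=\frac1{10}\ln n$ forces $M(v)\ge\frac1{10}\ln n$. Apply this to $v=(x-e)/\|x-e\|_\alpha$ and use $x\ge0$. This gives $\|x-e\|\le C\|x-e\|_\alpha\le C\beta$.

Finally, (R1) gives $M(v)\le Cd$. So $x_j\le d^{-2}$ implies $|v_j|^\alpha\ge(1-d^{-2})^\alpha M(v)\ge M(v)-1$. Now use (4) with $h=1$. ∎

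## 3. Interior Point Iterates on a Regular Problem

Fix $\gamma\in(0,1)$. A *run of length $K$* on $V$ is a sequence of strictly feasible pairs $(x^k,s^k)$, $0\le k\le K$, with $x^0=s^0=e$, such that for $k<K$
$$x^ks^k\ge\gamma\mu_ke,\qquad\text{where }\mu_k=\langle x^k,s^k\rangle,\tag{6}$$
$$s^k(x^{k+1}-x^k)+x^k(s^{k+1}-s^k)=\theta_k(\sigma_k\mu_ke-x^ks^k),\qquad\theta_k,\sigma_k\in[0,1].\tag{7}$$
Condition (6) is the neighborhood condition of [9]. Equation (7) describes a Newton step with centering parameter $\sigma_k$ and step length $\theta_k$. Short-step path following, the predictor-corrector algorithm of [13], and the long-step algorithm of [10] with any line search in $[0,1]$ that preserves (6) all generate runs.

Put
$$v^k=x^k-e,\qquad z^k=s^k/\mu_k,\qquad\Delta^k=x^{k+1}-x^k,\qquad\rho_k=1-\theta_k+\theta_k\sigma_k,\qquad\tau_k=\delta/\mu_k.$$
We often drop the index $k$ and mark the index $k+1$ by $+$. Then $\mu^+=\rho\mu$, $\tau=\rho\tau^+$ and $\max\{\sigma,1-\theta\}\le\rho\le1$. Equation (7) and dual feasibility become
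$$\rho z^+=(1-\theta)z+\theta\sigma e/x-z\Delta/x,\tag{8}$$
$$\langle h,z\rangle=\langle h,e\rangle/\mu\qquad(h\in V).\tag{9}$$

Constants $C_*\ge1$ and $0<\nu\le\alpha/4$ are fixed in the next proof. Put $D=\lfloor n^{\nu/20}\rfloor$. By taking $\kappa$ small, we ensure that $D$ exceeds every fixed power of $d$ that occurs below.

A run is *short* if $K\le d$ and $\tau_K\le C_*\beta$. It *touches* the index $j$ at time $k$ if $x_j^k\le D^{-2}$. Let $I_k$ be the set of indices touched at times strictly before $k$. Let $\psi\le1/4$ be a small absolute constant, specified in the proof of Lemma 3.2.

**Lemma 3.1.** *For every short run on a regular subspace there is a set $G$, omitting at most $nD^{-20}$ indices, such that the following hold with $\psi_k=\min\{\psi,d^C\tau_k\}$.*

*(a) For $j\in G$, the numbers $|x_j^k-1|$ and $|z_j^k-1|$ are at most $\psi_k$. The numbers $|x_j^{k+1}-x_j^k|$ and $|z_j^{k+1}-z_j^k|$ are at most $\theta_k\psi_{k+1}$.*

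*(b) We have $\|v^{k+1}\|_\infty\lesssim\tau_k$, $\|x^kz^k\|_\infty\lesssim1$ and $\|z^k\|_1\le2$. If $j\notin I_k$, then $|z_j^k-1|\lesssim D^4\tau_k$. If $I_{k+1}\ne\emptyset$, then $1\lesssim\tau_k$.*

*(c) If $\tau_K=C_*\beta$, then $|I_K|>r$.*

*Proof.* Put $\omega=xz$.

*Step 1: the size of a step.* Take the inner product of (8) with $\Delta\in V$ and use (9). This gives
$$\gamma\|\Delta/x\|^2\le\langle\omega,(\Delta/x)^2\rangle=\theta(\sigma-1/\mu)\langle\Delta,e\rangle-\theta\sigma\langle\Delta/x,v\rangle.$$
By regularity, $|\langle\Delta,e\rangle|\le2\delta\|\Delta\|$, $\|v\|\le C\beta$, and
$$\|\Delta\|\le C\|\Delta\|_1\le C\|x\|\,\|\Delta/x\|\le C\|\Delta/x\|.$$
This proves the first bound in
$$\|\Delta\|\le C\theta(\sigma\beta+\tau),\qquad\|\Delta\|\le C\rho\beta.\tag{10}$$
For the second, (6), (8) and $z^+>0$ give $\Delta_j/x_j\le1-\theta+\theta\sigma/\omega_j\le\rho/\gamma$. Hence $x-\gamma\Delta/\rho$ is feasible, and we apply (R2) to it and to $x$.

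*Step 2: the set $G$.* Let $\lambda>0$ be small in terms of $C_*$ and $\psi$. Let $G$ consist of the indices $j$ such that $|u_j|\le\lambda\|u\|/\beta$ for all the vectors $u=v^k$ and $u=\Delta^k$. By (R1), it omits at most
$$(2d+1)(Cn^{1-c\lambda^\alpha}+2d)\le n^{1-\nu}\le nD^{-20}$$
indices, for a suitable $\nu$. For $j\in G$, (R2) and (10) give $|v_j|\le C\lambda$ and $|\Delta_j|\le CC_*\lambda\theta\rho$.

With $\pi_j=\Delta_j/x_j$, equation (8) gives
$$\rho(\omega_j^+-1)=(1-\theta)(\omega_j-1)+\pi_j\big[\theta(\sigma-\omega_j)-\omega_j\pi_j\big].$$
If $j\in G$ and $\omega_j\le2$, the last term has modulus at most $8\theta|\Delta_j|$. Define
$$b_0=0,\qquad b_{k+1}=\big((1-\theta)b_k+8\theta\|\Delta\|\big)/\rho.$$
By (10), $\|\Delta\|/\rho\le C(\beta\sigma/\rho+\sqrt{\beta\tau^+})$. Also
$$\frac{1-\theta}{\rho}=1-\frac{\theta\sigma}{\rho},\qquad\frac{1-\theta}{\rho}\sqrt\tau\le\Big(1-\frac\theta2\Big)\sqrt{\tau^+}.$$
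Induction therefore gives $b_k\le C(\beta+\sqrt{\beta\tau_k})$.

A second induction gives $\|(\omega^k-e)1_G\|\le b_k$ and $|\omega_j^k-1|\le\lambda b_k/\beta\le1$ for $j\in G$. Since $z-e=(\omega-e-v)/x$, we obtain
$$\|(z^k-e)1_G\|\le C_2\sqrt{C_*}\,\beta,\tag{11}$$
where $C_2\ge1$ does not depend on $C_*$ or $\lambda$. Fix $C_*=16C_2^2$. Equation (8) also gives
$$z^+-z=\frac{\theta\sigma(e-\omega)-z\Delta}{\rho x}.\tag{12}$$
So for small $\lambda$, statement (a) holds with $\psi$ in place of $\psi_k$ and $\psi_{k+1}$. This fixes $\lambda$, and then $\nu$.

*Step 3: the initial iterates.* Let $Q=Cd^{1/\alpha}\ge1$ be the factor in (R1). Then $\|Pu\|_\infty\le Q\|u\|_\infty$ for all $u$. Put $a_k=2Q\tau_k$, so that $\|Pe\|_\infty/\mu_k\le a_k$. Let $k_0$ be the first $k$ with $a_k>1/(200Q)$, or $K$ if there is none.

Write $z-e=(1/\mu-1)Pe+w$, where $w\in V^\perp$ by (9). Put $\mathcal N=\theta\sigma v^2/x+(e-z/x)\Delta$. Projecting (8) onto $V$ and $V^\perp$ gives
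$$\Delta=-\theta\sigma v-\theta(1/\mu-\sigma)Pe+P\mathcal N,\qquad\rho w^+=(1-\theta)w+\mathcal N-P\mathcal N.$$

We claim that $\|v^k\|_\infty\le2a_k$ and $\|w^k\|_\infty\le a_k$ for $k\le k_0$. Both vectors vanish at $k=0$. If the claim holds at $k<k_0$, then $\|z-e\|_\infty\le2a$, and
$$\|\mathcal N\|_\infty\le5\theta a^2+5a\|\Delta\|_\infty,\qquad\|\Delta\|_\infty\le3\theta a+Q\|\mathcal N\|_\infty.$$
Hence $2Q\|\mathcal N\|_\infty\le\theta a$ and $\|\Delta\|_\infty\le4\theta a$. It follows that $\|v^+\|_\infty\le2a(2-\rho)\le2a/\rho$ and $\|w^+\|_\infty\le a/\rho$, which proves the claim.

Together with (12), these bounds complete (a) up to time $k_0$. For any later step, $\tau_k\ge1/(400Q^2)$, so $\psi_k=\psi$ and Step 2 applies.

*Step 4: proof of (b).* For $k<k_0$ we have $\|v^{k+1}\|_\infty\le6a_k<1/2$. Thus nothing is touched up to time $k_0$. For later steps $1\lesssim\tau_k$, while $\|v^{k+1}\|_\infty\le CQ\beta$. This proves the first and last assertions of (b). By (9), $\|z\|_1=1-\langle v,e\rangle/\mu\le2$.

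Step 3 gives $\|\omega^k\|_\infty\lesssim1$ for $k\le k_0$. By (8) and the arithmetic-geometric mean inequality,
$$\rho\omega_j^+\le\omega_j\big(1+\tfrac\theta2(\sigma/\omega_j-1)\big)^2\le\max\{\omega_j,1/\gamma\}.$$
So $\|\omega^k\|_\infty\lesssim\tau_k/\tau_{k_0}\lesssim1$ for $k>k_0$.

The bound on $|z_j^k-1|$ follows from Step 3 if $k\le k_0$. Otherwise use (12) with $x_j^{k-1}>D^{-2}$, $z_j^{k-1}\lesssim D^2$ and $|\Delta_j|/\rho\le CQ\beta$.

*Step 5: proof of (c).* Suppose that $|I_K|\le r$, and take $h$ from (R3) with $I=I_K$. By (9),
$$\langle h,z^K-e\rangle\ge(C_*\beta-\delta)/2.$$
By (11), the indices in $G$ contribute at most $C_*\beta/4$. By (b), the other indices outside $I_K$ contribute at most $d^CD^{-6}=o(\beta)$. This is a contradiction. ∎

The next lemma is the main estimate. A perturbation of the problem is amplified only by a power of $d$, although there may be $d$ steps. The touched constraints are handled by a sign argument, so we need no bound on their conditioning.

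**Lemma 3.2.** *Take short runs of length $K$ on regular subspaces $V$ and $V'$, whose corresponding parameters differ by at most $n^{-10}$. Let $D^{-2}\le\eta\le1/2$. Let $h\mapsto h+Eh$ be a linear bijection from $V$ to $V'$ such that, for all $h\in V$,*
$$\|Eh\|\le\eta\|h\|,\qquad|\langle Eh,e\rangle|\le\eta\delta\|h\|,\qquad|(Eh)_j|\le\eta^2\|h\|\quad(j\in I_K\cup I_K').$$
*Then $\|v^K+Ev^K-v'^K\|_\infty\lesssim\eta$.*

*Proof.* Let $G$ be the intersection of the two sets from Lemma 3.1. Put
$$X^k=(x^k-x'^k)1_G,\qquad Z^k=(z^k-z'^k)1_G.$$
Since $\mu_k,\mu_k'\ge1/n$, we have $|1/\mu_k-1/\mu_k'|\le n^{-7}$.

*Step 1.* We show that
$$\langle X^+,\rho Z^+\rangle\ge-d^C\eta\tau\big(\|X^+\|+\|\rho Z^+\|+\eta\tau\big).\tag{13}$$
In this step only, $\rho=\rho_k$ and $\tau=\tau_k$, while all other quantities refer to time $k+1$.

Partition the indices into $G$, $J=I_{k+1}\cup I'_{k+1}$, and a remainder $B$. Then $|J|+|B|\le2nD^{-20}$, and $J$ is empty unless $1\lesssim\tau$. For both runs, Lemma 3.1 gives
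$$\|v\|_\infty\lesssim\tau,\qquad\rho|z_j-1|\lesssim\tau\ \ (j\in G),\qquad\rho|z_j-1|\lesssim D^4\tau\ \ (j\in B),\qquad\|z\|_1\le2.$$

Choose $\bar v\in V$ with $\bar v+E\bar v=v'$, and put $h=v-\bar v$. Then $\|\bar v\|\lesssim\tau$ and $x-x'=h-E\bar v$. By (R1), $\|h\|\le2\|h1_G\|$, so
$$\|h\|\lesssim\|X\|+\eta\tau.\tag{14}$$
Apply (9) to $h$ in the first run and to $h+Eh$ in the second. Subtracting gives
$$\langle h,z-z'\rangle=\langle Eh,z'-e\rangle-(1/\mu'-1)\langle Eh,e\rangle+(1/\mu-1/\mu')\langle h,e\rangle.$$
Use the Cauchy–Schwarz inequality on $G\cup B$, and the coordinate bound for $E$ on $J$. This gives
$$\rho|\langle h,z-z'\rangle|\lesssim\eta\tau\|h\|,\qquad\rho|\langle E\bar v,z-z'\rangle|\lesssim\eta\tau\|\rho Z\|+\eta^2\tau^2.$$
So $\rho\langle x-x',z-z'\rangle$ is bounded below by the right side of (13).

It remains to bound the contributions of $B$ and $J$ to this inner product from above. That of $B$ is at most $d^CD^{-16}\tau^2$. For $j\in J$, positivity gives
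$$(x_j-x_j')(z_j-z_j')\le x_jz_j+x_j'z_j'\lesssim1,$$
so that of $J$ is at most $d^CD^{-20}\tau^2$. This proves (13).

*Step 2.* Return to the usual notation. On $G$, put $W=z^k/x^k$ and $\|u\|_W^2=\langle u,u/W\rangle$. Define
$$N_k=\max_{0\le a,b\le1}\|aZ^k+bWX^k\|_W.$$
Then $N_0=0$ and $\|X^k\|+\|Z^k\|\le CN_k$. Subtracting the two equations (8) gives, on $G$,
$$\rho Z^++WX^+=(1-\theta)Z+WX-\theta\sigma X/(xx')-(W-W')\Delta'+O(n^{-10}).$$
By Lemma 3.1(a), the right side equals $(1-\theta)Z+(1-\theta\sigma)WX$ up to an error whose $j$th coordinate is at most $C\theta\psi_{k+1}(|X_j|+|Z_j|)+Cn^{-10}$ in modulus. Hence
$$\|\rho Z^++WX^+\|_W\le(1-\theta\sigma+C\theta\psi_{k+1})N_k+Cn^{-10},\tag{15}$$
with $C$ absolute.

Put $Y_1=\rho Z^+$ and $Y_2=WX^+$. Their inner product for the norm $\|\cdot\|_W$ is the left side of (13). We claim that, for $0\le a,b\le1$,
$$\|aY_1+bY_2\|_W\le\|Y_1+Y_2\|_W+d^C\eta\tau.\tag{16}$$
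This is clear if the inner product is nonnegative. Otherwise the left side is at most $S=(\|Y_1\|_W^2+\|Y_2\|_W^2)^{1/2}$. By (13),
$$S^2\le\|Y_1+Y_2\|_W^2+d^C\eta\tau(S+\eta\tau),$$
and (16) follows.

Apply (16) with $b\rho$ in place of $b$, and then (15). By Lemma 3.1(a), $W^+/W=1+O(\theta\psi_{k+1})$ on $G$. Since $\tau_k=\rho\tau_{k+1}$, we obtain
$$\frac{N_{k+1}}{\tau_{k+1}}\le\exp(C_3\theta\psi_{k+1}-\theta\sigma)\,\frac{N_k}{\tau_k}+d^C\eta,$$
where $C_3$ is absolute.

Choose $\psi\le1/C_3$. The exponent is then at most $C_3\psi_{k+1}\theta(1-\sigma)=C_3\psi_{k+1}(1-\tau_k/\tau_{k+1})$. Moreover,
$$\sum_k\psi_{k+1}\Big(1-\frac{\tau_k}{\tau_{k+1}}\Big)\le\int_0^1\min\{\psi,d^Ct\}\,\frac{dt}{t}\le C\ln d.$$
Since $K\le d$, it follows that $N_K\lesssim\eta$. By (14), $\|h\|\lesssim\eta$ at time $K$. Finally, apply (R1) to $h+Eh=v^K+Ev^K-v'^K\in V'$. ∎

## 4. High Probability Analysis

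We first find randomness in $A$ that moves $r$ chosen constraints independently while changing the rest of the problem much less. The estimate for distances between rows in the next proof is of the kind used in [3].

**Lemma 4.1.** *Fix an index set $I$ with $|I|=r$. On an enlarged probability space one can write*
$$a_i=R_if_i+Au_i\qquad(i\in I),$$
*where each $u_i\in R^n$ vanishes on $I$. There is a $\sigma$-field $\mathcal F$ that determines the columns outside $I$, the vectors $f_i,u_i$, and positive integers $p_i$. Given $\mathcal F$, the $R_i$ are independent chi variables with $p_i$ degrees of freedom.*

*Outside an event of probability at most $\exp(-d/2)$, the following holds. If $V$ is regular and every $i\in I$ has a feasible $x$ with $x_i\le1/2$, then for all $i\in I$ we have $R_i^2\le8D$ and*
$$p_i\le2D,\qquad\|u_i\|\lesssim D^{-1/2},\qquad|\langle u_i,e\rangle|\lesssim\delta D^{-1/2},\qquad\|u_i\|_\infty\lesssim1.\tag{17}$$

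*Proof.* A symmetric stable variable is a Gaussian scale mixture. Write $a_{ki}=\sqrt{S_{ki}}\,g_{ki}$ with all factors independent and $g_{ki}$ standard normal. For $\alpha<2$ we have $\mathbb P(S_{ki}>t)\le Ct^{-\alpha/2}$, and for $\alpha=2$ we have $S_{ki}=2$.

Delete the columns in $I$. Let $A_0$ consist of the first $m-D$ rows of what remains, and $A_1$ of the last $D$ rows. Let $A_0^\dagger$ be the pseudoinverse of $A_0$. For $g\in R^m$, split the vector $(\sqrt{S_{ki}}\,g_k)_k$ accordingly into $b_0(g)$ and $b_1(g)$. Define
$$\mathcal H_i=\big\{g:\ A_1A_0^\dagger b_0(g)=b_1(g),\ \text{ and }g_k=0\text{ whenever }S_{ki}>n^{2/\alpha}\big\}.$$
Let $p_i\ge D$ be its codimension.

Decompose $(g_{ki})_k=R_i\hat g_i+\bar g_i$, where $\bar g_i\in\mathcal H_i$ and $\hat g_i$ is a unit vector orthogonal to $\mathcal H_i$. Put $f_i=(\sqrt{S_{ki}}\,\hat g_{ki})_k$, and let $u_i$ be $A_0^\dagger b_0(\bar g_i)$ extended by zeros. Let $\mathcal F$ be generated by $A_0,A_1$ and all $S_{ki},\hat g_i,\bar g_i$. This gives the representation.

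Each of the estimates below fails with probability at most $C\exp(-d)$, and there are $O(n)$ of them.

The sum $\sum_k\min\{1,S_{ki}n^{-2/\alpha}\}$ has bounded mean, so Chernoff's bound shows that it is at most $d$. Hence $p_i\le D+d\le2D$, and the $S_{ki}$ not exceeding $n^{2/\alpha}$ have sum at most $dn^{2/\alpha}$. The chi-square tail bound gives $R_i^2\le8D$.

The $k$th column of $A_0^\dagger$ has length $1/|\Pi a|$. Here $a$ is the $k$th row of $A_0$, and $\Pi$ projects onto the kernel of the other rows, whose dimension lies between $D$ and $2D$. By Lemma 2.1 with $q=2D$, every $w$ in this kernel satisfies $\sum|w_j|^\alpha\ge cn^{1-\alpha/2}|w|^\alpha$. For such a $\Pi$ and a standard normal vector $g$,
$$\mathbb E_a\exp(-t^2|\Pi a|^2/2)=\mathbb E_g\exp\Big(-t^\alpha\sum_j|(\Pi g)_j|^\alpha\Big)\le\exp(-cD)+\exp(-ct^\alpha n^{1-\alpha/2}D^{\alpha/2}).$$
Choose $t$ so that the last term is $\exp(-d)$. Markov's inequality gives $|\Pi a|^{-2}\le t^2\lesssim n^{1-2/\alpha}/D$.

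Given $A_0,A_1$ and the $S_{ki}$, the vector $u_i$ is centered Gaussian, and the preceding bounds give
$$\mathbb E|u_i|^2\le dn^{2/\alpha}t^2\lesssim n/D.$$
A Gaussian tail bound yields $\|u_i\|\lesssim D^{-1/2}$.

Changing the sign of a column $j\notin I$ leaves $\mathcal H_i$ unchanged and changes only the sign of the $j$th coordinate of $u_i$. Hoeffding's inequality therefore gives $|e^Tu_i|\le\sqrt{2d}\,|u_i|$. This is the third bound in (17).

Finally, replacing $\bar g_i$ by $-\bar g_i$ preserves the law of $A$, so the new kernel satisfies (1) with $q=d$. It contains $v+2v_iu_i$ for every $v\in V$. Take $v=x-e$ with $x$ feasible and $x_i\le1/2$. Then $|v_i|\ge1/2$, while both $v$ and $v+2v_iu_i$ have maximum norm $\lesssim1$. Hence $\|u_i\|_\infty\lesssim1$. ∎

**Lemma 4.2.** *Let $T=\lfloor\nu r/4000\rfloor$. The probability that $V$ is regular and some short run of length at most $T$ touches at least $r$ indices is at most $\exp(-cd)$.*

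*Proof.* Cut such a run at the first time $K$ by which at least $r$ indices have been touched. Choose a set $I\supseteq I_K$ of exactly $r$ touched indices, and let $k_i$ be the first time at which $i\in I$ is touched. Divide the parameter cube $[0,1]^{2K}$ into $n^{20K}$ boxes of side $n^{-10}$.

For given $K$, box $\mathcal B$, set $I$ and times $(k_i)$, let $\mathcal E$ be the event that $V$ is regular and has a short run with these data.

Let $\mathcal E^*(I,\mathcal B)$ be the event that there exist a regular subspace $V'$, a short run on $V'$ with parameters in $\mathcal B$ that touches every index of $I$, and a linear bijection $h\mapsto h+Eh$ from $V'$ to $V$ with
$$\|Eh\|_\infty\le\varepsilon\|h\|,\qquad|\langle Eh,e\rangle|\le\varepsilon\delta\|h\|,\qquad\text{where }\varepsilon=d^{C_4}/D.\tag{18}$$
The constant $C_4$ is fixed in Step 1. Both events are semialgebraic in $A$, hence measurable.

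*Step 1: $\mathcal E$ is much less likely than $\mathcal E^*$.* Use Lemma 4.1, condition on $\mathcal F$, and assume (17). The kernel is now a function $V(t)$ of $t=(\ln R_i)_{i\in I}$. With $e_i$ the $i$th unit vector, a direct substitution shows that $h\mapsto h+Eh$, where
$$Eh=\sum_{i\in I}\big(\exp(t_i-t_i')-1\big)\,h_i\,(e_i-u_i),$$
is a bijection from $V(t)$ to $V(t')$.

Divide $R^I$ into cells of side $1/D$. If $t,t'$ lie in one cell and $V(t)$ is regular, then (17) and (R1) give
$$\|Eh\|\lesssim D^{-3/2}\|h\|,\qquad|\langle Eh,e\rangle|\lesssim D^{-3/2}\delta\|h\|,\qquad\|Eh\|_\infty\lesssim D^{-1}\|h\|.\tag{19}$$
In particular, for a suitable $C_4$, if $\mathcal E$ holds at one point of a cell then $\mathcal E^*(I,\mathcal B)$ holds on the whole cell.

Let $\Omega$ be the part of a cell on which $\mathcal E$ holds. Fix $i\in I$, and suppose that $t,t'\in\Omega$ satisfy $|t_j-t_j'|\le D^{-3}$ for every $j\in I$ with $k_j<k_i$. These $j$ are exactly the indices that either run touches before time $k_i$. Since all the vectors $u_l$ vanish on $I$, they satisfy $|(Eh)_j|\lesssim D^{-3}\|h\|$.

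Lemma 3.2 therefore applies to the two runs cut at time $k_i$, with $\eta=d^CD^{-3/2}$. Its conclusion in coordinate $i$ is
$$\big|\exp(t_i-t_i')\,v_i^{k_i}-v_i'^{\,k_i}\big|\lesssim D^{-3/2}.$$
Both $v_i^{k_i}$ and $v_i'^{\,k_i}$ are within $D^{-2}$ of $-1$. Hence $|t_i-t_i'|\lesssim D^{-3/2}$.

Order $I$ by the times $k_i$, and cover $\Omega$ by grid cubes of side $D^{-3}$. Once the grid intervals of the earlier coordinates are chosen, the next coordinate has at most $d^CD^{3/2}$ possible intervals. So $\Omega$ occupies at most the fraction $(d^CD^{-1/2})^r$ of its cell.

The density of $t_i$ has logarithmic derivative $p_i-R_i^2$. On a cell containing a point with all $R_i^2\le8D$, the joint density therefore varies by a factor of at most $C^r$. Let $\mathcal X_I$ be the exceptional event of Lemma 4.1. Summing over cells and averaging over $\mathcal F$ gives
$$\mathbb P(\mathcal E\setminus\mathcal X_I)\le(d^CD^{-1/2})^r\,\mathbb P(\mathcal E^*(I,\mathcal B)).\tag{20}$$

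*Step 2: few sets $I$ satisfy $\mathcal E^*$.* Fix any $V$ and $\mathcal B$. Suppose that $\mathcal E^*$ holds for some set, and fix a witnessing subspace $V'$ and run $x'^k$. Let $V''$ and $x''^k$ be a witness for any other set.

Composing one bijection with the inverse of the other gives a bijection from $V'$ to $V''$ that satisfies (18) with $3\varepsilon$ in place of $\varepsilon$. Lemma 3.2 with $\eta=\sqrt{3\varepsilon}$ yields
$$\|x'^k-x''^k\|_\infty\lesssim D^{-1/2}\qquad(k\le K).$$
Every index touched by the second run thus has $x_j'^k\le d^{-2}$ for some $1\le k\le K$. By (R2) there are at most $d^5$ such indices. Consequently
$$\sum_I\mathbb P(\mathcal E^*(I,\mathcal B))\le d^{5r}.\tag{21}$$

*Step 3: summation.* There are at most $2n^{20T}$ choices of $K$ and $\mathcal B$, and at most $d^r$ choices of $(k_i)$. By (20) and (21), the probability in the lemma is at most
$$n^r\exp(-d/2)+2n^{20T}(d^CD^{-1/2})^r.$$
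The first term is at most $\exp(-d/4)$. For small $\kappa$ we have $d^CD^{-1/2}\le n^{-\nu/100}$, so the second is at most $2n^{-\nu r/200}\le\exp(-cd)$. ∎

**Theorem 4.3.** *For every $\alpha\in(0,2]$ and $\gamma\in(0,1)$ there are $\kappa,c>0$ with the following property. Let $n$ be sufficiently large, and let $d=n-m$ satisfy $\ln^2n\le d\le n^\kappa$. With probability at least $1-\exp(-cd)$, every strictly feasible sequence that starts at $(e,e)$ and satisfies (6) and (7) has*
$$(x^k)^Ts^k>\sqrt{nd}\qquad\text{for all }k\le cd/\ln n.$$

*Proof.* Assume that $V$ is regular and that the event of Lemma 4.2 does not occur. Suppose that a run reaches $\tau_k\ge C_*\beta$ within $T$ steps. Cut it at the first such time, and shorten its last step so that equality holds. This is still a run, because (6) is not required at the last iterate, and it is short. By Lemma 3.1(c) it touches more than $r$ indices, which is a contradiction.

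So $\tau_k<C_*\beta<1$ for all $k\le T$. This gives $(x^k)^Ts^k=n\delta/\tau_k>\sqrt{nd}$. Lemmas 2.3 and 4.2 give the probability. ∎

## 5. The Expected Number of Iterations

Let $\xi_j$ be the maximum of $x_j+s_j$ over all optimal pairs, and let $\xi=\min_j\xi_j$. As in [9], we use the criterion of Mehrotra and Ye [12]. If a feasible pair satisfies (6) and
$$x^Ts<\gamma\xi^2/n,\tag{22}$$
then $\{j:x_j\ge s_j\}$ is the support of the optimal primal face. We count iterations until (22) holds.

Given a basis matrix, each basic primal variable and each nonbasic dual slack has a density. So almost surely the problems are nondegenerate and the optimal pair is unique. This pair satisfies $e^Tx+e^Ts=n$, and therefore $\xi\le1$.

The estimate for $\xi$ in [9] contains a factor $\binom nm$, which produces the exponent $1.5$. The next lemma removes it. The argument is in the spirit of the isolation lemma [14] and of the smoothed analysis of termination [16].

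**Lemma 5.1.** *Let $1\le m<n$, and let the entries of $A$ be independent with symmetric unimodal densities. Then $\mathbb P(\xi\le\epsilon)\le mn\epsilon$ for $0<\epsilon<1$, and $\mathbb E\ln(1/\xi)\le\ln(mn)+1$.*

*Proof.* Fix all columns except $a_j$. Let $\mathcal S$ be the set of nonzero values of $a_j$ for which $\xi_j\le\epsilon$. We claim that $a$ and $\lambda a$ cannot both lie in $\mathcal S$ if $\lambda(1-\epsilon)>1$.

Suppose that they do, with optimal pairs $(x,s)$ and $(x',s')$. Let $\Lambda$ multiply coordinate $j$ by $\lambda$. The vectors
$$(x-e)-\Lambda(x'-e)\qquad\text{and}\qquad(s-e)-\Lambda^{-1}(s'-e)$$
lie in the kernel and the row space of the first matrix, so they are orthogonal. In a coordinate $l\ne j$ their product is $-x_ls_l'-x_l's_l\le0$. In coordinate $j$ the first is at least $\lambda(1-\epsilon)-1>0$, and the second is at most $1/\lambda-(1-\epsilon)<0$. This contradicts orthogonality.

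The sets $\lambda^{-k}\mathcal S$, $k\ge0$, are therefore disjoint. By unimodality, $\mathbb P(a_j\in\lambda^{-k}\mathcal S)\ge\lambda^{-km}\,\mathbb P(a_j\in\mathcal S)$. Summing over $k$ and letting $\lambda$ decrease to $1/(1-\epsilon)$ gives
$$\mathbb P(a_j\in\mathcal S)\le1-(1-\epsilon)^m\le m\epsilon.$$
Sum over $j$ for the first assertion, and integrate the tail for the second. ∎

**Theorem 5.2.** *Consider the symmetric $\alpha$-stable model, $0<\alpha\le2$, and a feasible algorithm that starts at $(e,e)$, satisfies (6) with a fixed $\gamma$, and stops when (22) holds.*

*(i) Suppose that the algorithm reduces the gap below any $\epsilon\in(0,1)$ in $O(\sqrt n\ln(n/\epsilon))$ iterations. Then for every $1\le m<n$ it takes $O(\sqrt n\ln n)$ iterations, both in expectation and with probability at least $1-1/n$.*

*(ii) Suppose that its steps have the form (7), with parameters chosen by any rule. If $\ln^2n\le n-m\le n^\kappa$, then its expected number of iterations is $\Omega((n-m)/\ln n)$. In particular, it is $\Omega(n^\kappa/\ln n)$ for $m=n-\lfloor n^\kappa\rfloor$.*

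*Proof.* Symmetric stable densities are unimodal, being Gaussian scale mixtures. In (i) the number of iterations is $O(\sqrt n\ln(n/\xi))$, so Lemma 5.1 applies. For the probability statement take $\epsilon=n^{-3}$ in that lemma. In (ii), condition (22) requires a gap below 1, and Theorem 4.3 applies. ∎

## 6. Further Remarks

For algorithms satisfying (6) and (7), the best exponent that can replace $1.5$ in [9], uniformly in $m$, lies between $\kappa$ and $1/2$. Our constant $\kappa$ is small, and we have not determined the best exponent. For the short-step method, which multiplies the gap by a fixed factor $1-\Theta(n^{-1/2})$ at each step, the bound in Theorem 5.2(i) is exact because $\xi\le1$.

The hard instances are well conditioned in the sense relevant to [9]. The starting point is exactly central, and $\xi\ge n^{-3}$ with probability at least $1-1/n$.

The lower bound needs $m$ close to $n$. For Gaussian entries it also holds with $m$ in place of $n-m$, since $V^\perp$ is then uniformly distributed and (6) and (7) are symmetric in $x$ and $s$. It says nothing about a fixed ratio $m/n$. Nor does it cover higher-order directions, steps longer than the Newton step, or different primal and dual step lengths. It would be interesting to know whether any of these avoids the obstruction.
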